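\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\w}{\omega}
\DeclareMathOperator{\re}{Re}

\title{Nonlinear Moments under the Strip Condition:\\ A Short Proof of Existence and Contact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The moment of a nonlinear system is defined through an invariance equation that may have many solutions. For a smooth system and exosystem satisfying a spectral separation called the strip condition, with spectral ratio $k\in(1,\infty]$, Park, Jang, Astolfi, Shim, and Lee proved two facts. Local $\mathcal C^N$ solutions exist for every positive integer $N<k$, and any two local $\mathcal C^1$ solutions differ by $O(\|\w\|^b)$ for every $b\in(0,k)$. This paper derives both facts, under the same hypotheses, from one inequality between matrix exponentials at a single time. Existence follows from one contraction in the $\mathcal C^N$ norm, so smoothness needs no separate proof. Contact follows from a maximum principle involving three points of an orbit, with no cutoff, integral estimate, or induction on the order. We also show that the exponent $b=k$ is admissible when $k$ is finite and the eigenvalues that realize it are semisimple, which answers a question of those authors.
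\end{abstract}

\noindent\textbf{Key words.} nonlinear moment, invariance equation, invariant manifold, strip condition, order of contact, maximum principle

\smallskip
\noindent\textbf{MSC codes.} 34C45, 37D10, 93B11, 93C10

\section{Introduction}\label{sec:intro}

Let the linear system $\dot x=Ax+Bu$, $y=Cx$ be driven by the exosystem $\dot\w=S\w$, $u=L\w$. When $A$ and $S$ share no eigenvalue, the interconnection has exactly one invariant subspace of the form $x=\Pi\w$, and $C\Pi$ is the moment of the system. Astolfi \cite{Astolfi} carried this description over to a nonlinear system $\dot x=f(x,u)$, $y=h(x)$ driven by $\dot\w=s(\w)$, $u=l(\w)$. The subspace becomes the graph of a solution of the \emph{invariance equation} $D\pi(\w)s(\w)=f(\pi(\w),l(\w))$, familiar from output regulation \cite{IB}, and the moment becomes $h\circ\pi$.

This equation does not determine $\pi$. For $\dot x=-3x+u$, $\dot\w=-\w$, $u=\w$, every function $\w/2+c|\w|^3$ solves it. Park, Jang, Astolfi, Shim, and Lee \cite{Park} measured the ambiguity for all smooth systems and exosystems that satisfy their \emph{strip condition} (Definition~\ref{def:strip}). In terms of a spectral ratio $k\in(1,\infty]$, they showed that local $\mathcal C^N$ solutions exist for $1\le N<k$, and that all local $\mathcal C^1$ solutions agree at the origin to every order below $k$ \cite[Theorems 3.2 and 4.3]{Park}. The moment is therefore well defined as an equivalence class.

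Their existence proof subtracts a polynomial approximation and finds a continuous remainder as a Lyapunov--Perron (L--P) fixed point. It then constructs the derivatives one at a time in $N$ further weighted spaces \cite[Appendices A--C]{Park}. Their contact proof combines Gronwall bounds for a truncated flow, estimates of exit times, and variation of constants in a lemma that gains at most one order at each use \cite[Lemma 4.2 and Appendix D]{Park}. It is the only earlier proof of the general contact statement that we know. Two questions suggest themselves.
\begin{itemize}
\item \emph{Can a solution and its $N$ derivatives be obtained in one step?}
\item \emph{Can the order of contact be read directly from the linearization?}
\end{itemize}

The existence statement belongs to the theory of invariant manifolds under a spectral gap \cite{HPS,Irwin,LW,VvG}; see \cite{MacDonald} for a recent treatment. In that theory the dynamics on the manifold depend on the unknown graph. The natural operator then loses a derivative, so one usually contracts in a weak norm and proves smoothness afterwards. Cabr\'e, Fontich, and de la Llave \cite{CFL} avoid this loss for nonresonant submanifolds of a stable manifold: they fix the reduced dynamics first, rescale, and work directly in a space of differentiable maps. On the side of contact, the approximation theorem of Carr \cite{Carr} and the results of Sijbrand \cite{Sijbrand} treat center manifolds, for which $k=\infty$. Haller, Kasz\'as, Liu, and Ax{\aa}s \cite{Haller} use smooth linearization at nonresonant hyperbolic equilibria to exhibit the fractional powers by which invariant manifolds differ.

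We answer both questions affirmatively, under exactly the hypotheses of \cite{Park}. The spectra enter only through the choice of one large time $T$ (Lemma~\ref{lem:T}). For existence, we note that the dynamics on the graph are those of the exosystem and are thus known in advance. The strategy of \cite{CFL} is then available even though the exosystem need not be stable, and the rescaled L--P operator is a contraction of the unit ball of $\mathcal C^N$. To bound this operator we write its linear part as the integral of an evolution semigroup, a device from \cite{Mather,CL}. Thus the tools in this half are known ones, and the gain comes from applying them to the cascade.

For contact, we bound the difference of two solutions at $\w$ by its values at the two points reached from $\w$ in times $T$ and $-T$. Comparison with a multiple of $\|\w\|^b$ then takes a few lines. Estimating the stable component from the past and the unstable one from the future is a classical idea, used for instance in \cite{Pugh} and, in integral form, in \cite{Park}. The comparison is the usual barrier argument for a discrete maximum principle.

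The main contribution is this proof, which occupies Sections~\ref{sec:prelim}--\ref{sec:contact}. Apart from calculus and the Jordan form, it uses only the smooth dependence of flows on initial data and parameters, and Banach's fixed-point theorem. A second contribution is contact of order $k$ itself when $k<\infty$ and the eigenvalues that realize $k$ are semisimple. This was left open in \cite[Remark 4.4]{Park}.

Section~\ref{sec:prelim} fixes the setting, Section~\ref{sec:existence} proves existence, and Section~\ref{sec:contact} proves contact. Section~\ref{sec:consequences}, which the main proof does not use, treats polynomial representatives and the semisimple case. An example is given in Section~\ref{sec:example} and closing remarks in Section~\ref{sec:conclusion}.

\medskip
\noindent\textbf{Notation.} We write $\|\cdot\|$ for Euclidean norms and the norms they induce on linear and multilinear maps, $B_r$ for the open ball of radius $r$ about the origin, and $\sigma(\cdot)$ for the spectrum. Smooth means $\mathcal C^\infty$. The symbols $O$ and $o$ refer to the limit at the origin. A formula containing $\pm$ and $\mp$ is asserted once with the upper signs and once with the lower signs, and $\sum_\pm$ and $\max_\pm$ range over these two choices.

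\section{Preliminaries and problem formulation}\label{sec:prelim}

Throughout, $f$, $h$, $s$, and $l$ are smooth and vanish at the origin, $A:=D_xf(0,0)$, and $S:=Ds(0)$. The system and the exosystem form the cascade
\begin{equation}\label{eq:cascade}
\dot\w=s(\w),\qquad \dot x=f(x,l(\w)),\qquad (\w,x)\in\R^\nu\times\R^n.
\end{equation}
A \emph{local solution} is a $\mathcal C^1$ map $\pi$, from a neighborhood of $0\in\R^\nu$ to $\R^n$, such that
\begin{equation}\label{eq:inv}
D\pi(\w)s(\w)=f(\pi(\w),l(\w)),\qquad \pi(0)=0.
\end{equation}

Write the local flow of \eqref{eq:cascade} as $(\w,x)\mapsto(\varphi_t(\w),X_t(\w,x))$. On any bounded time interval it is defined and smooth near the origin, which it fixes, and
\begin{equation}\label{eq:lin}
D\varphi_t(0)=e^{St},\qquad D_xX_t(0,0)=e^{At}.
\end{equation}
If $\pi$ is a local solution, then $t\mapsto(\varphi_t(\w),\pi(\varphi_t(\w)))$ is a trajectory of \eqref{eq:cascade}. Following it back to time zero, we find that for each $T>0$ and all sufficiently small $\w$,
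\begin{equation}\label{eq:graph}
\pi(\w)=X_{-t}\bigl(\varphi_t(\w),\pi(\varphi_t(\w))\bigr),\qquad |t|\le T.
\end{equation}

\begin{definition}[{\cite[Section 3]{Park}}]\label{def:strip}
With the convention $\min\varnothing=\infty$, set
\[
\alpha_\pm:=\max\{\pm\re\lambda:\lambda\in\sigma(S)\cup\{0\}\},\qquad
\kappa_\pm:=\min\{\pm\re\mu:\mu\in\sigma(A),\ \pm\re\mu\ge0\}.
\]
The \emph{strip condition} is the pair of inequalities $\alpha_\pm<\kappa_\pm$. When it holds, the \emph{spectral ratio} is $k:=\min_\pm\kappa_\pm/\alpha_\pm\in(1,\infty]$, where division by zero gives $\infty$.
\end{definition}

Under the strip condition $A$ is hyperbolic. Let $P_+$ and $P_-$ be its unstable and stable spectral projections, so that $P_++P_-=I$. The next lemma is all that the two main proofs need to know about the spectra.

\begin{lemma}\label{lem:T}
Assume the strip condition and let $0<b<k$. There is $T>0$ such that
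\begin{equation}\label{eq:T}
\|P_\pm e^{\mp AT}\|<\tfrac14\,c_\pm^{-b},\qquad\text{where } c_\pm:=1+\|e^{\pm ST}\|.
\end{equation}
\end{lemma}

\begin{proof}
If $\kappa_\pm=\infty$, then $P_\pm=0$. Otherwise the Jordan form bounds $\|P_\pm e^{\mp At}\|(1+\|e^{\pm St}\|)^b$, for $t\ge0$, by a polynomial in $t$ times $e^{-(\kappa_\pm-b\alpha_\pm)t}$. Since $b\alpha_\pm<\kappa_\pm$, every large $T$ works.
\end{proof}

\section{A single contraction and the order of smoothness}\label{sec:existence}

This section proves the first half of the result, which is \cite[Theorem 3.2]{Park}.

\begin{theorem}\label{thm:existence}
Assume the strip condition. For every positive integer $N<k$, equation \eqref{eq:inv} has a local solution of class $\mathcal C^N$.
\end{theorem}

We scale $x$ by $\delta$ and $\w$ by $\delta^2$. The unequal scales make the input small along with the nonlinear terms, so no approximate solution has to be subtracted. Fix a smooth, compactly supported $\chi:\R^\nu\to\R$ equal to $1$ on $B_1$, and put
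\begin{align*}
s_\delta(\xi)&:=S\xi+\chi(\xi)\bigl[\delta^{-2}s(\delta^2\xi)-S\xi\bigr],\\
g_\delta(\xi,x)&:=\chi(\xi)\bigl[\delta^{-1}f(\delta x,l(\delta^2\xi))-Ax\bigr].
\end{align*}
By Taylor's formula, both brackets extend to smooth functions of $(\delta,\xi,x)$ that vanish at $\delta=0$. If $\delta>0$ and a $\mathcal C^N$ map $v$ with $v(0)=0$ satisfies
\begin{equation}\label{eq:scaled}
Dv(\xi)s_\delta(\xi)-Av(\xi)=g_\delta(\xi,v(\xi)),
\end{equation}
then $\pi(\w):=\delta v(\w/\delta^2)$ satisfies \eqref{eq:inv} on $B_{\delta^2}$. We solve \eqref{eq:scaled} in the Banach space $\mathcal X$ of all $v\in\mathcal C^N(\R^\nu,\R^n)$ with $v(0)=0$ and
\[
\|v\|_N:=\max_{0\le j\le N}\ \sup_{\xi\in\R^\nu}\|D^jv(\xi)\|<\infty,
\]
beginning with its linear part.

\begin{lemma}\label{lem:linear}
Under the hypotheses of Theorem~\ref{thm:existence}, there are linear operators $\mathcal I_\delta:\mathcal X\to\mathcal X$, defined and uniformly bounded for all small $\delta>0$, such that $v=\mathcal I_\delta w$ satisfies $Dv\,s_\delta-Av=w$ for every $w\in\mathcal X$.
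\end{lemma}

\begin{proof}
Take $T$ from Lemma~\ref{lem:T} with $b=N$. The field $s_\delta$ is globally Lipschitz, so its flow $\psi_t$ is complete, and $\psi_t(0)=0$. For $|t|\le T$ we have $\psi_t=e^{St}$ outside the compact set $\bigcup_{|\tau|\le T}e^{S\tau}(\operatorname{supp}\chi)$. Smooth dependence on $\delta$ therefore gives $D\psi_t\to e^{St}$ and $D^i\psi_t\to0$ for $2\le i\le N$ as $\delta\to0$, uniformly on $[-T,T]\times\R^\nu$.

For $1\le j\le N$, the chain rule expresses $D^j(v\circ\psi_t)$ as $D^jv(\psi_t)[D\psi_t,\dots,D\psi_t]$ plus terms that each contain a factor $D^i\psi_t$ with $2\le i\le j$. For small $\delta$ its norm is thus at most $(\|e^{St}\|^j+1)\|v\|_N$. Hence
\begin{equation}\label{eq:composition}
\|v\circ\psi_t\|_N\le(1+\|e^{St}\|)^N\|v\|_N,\qquad v\in\mathcal X,\quad |t|\le T.
\end{equation}

Define operators on $\mathcal X$ by
\[
U_tv:=P_-e^{At}\,(v\circ\psi_{-t})+P_+e^{-At}\,(v\circ\psi_t),\qquad t\ge0.
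\]
The complementary projections $P_\pm$ commute with $A$, so $U_0=I$ and $U_{t+\tau}=U_tU_\tau$. By \eqref{eq:composition}, $\|U_t\|\le K$ on $[0,T]$ with $K$ independent of $\delta$. By \eqref{eq:composition} and \eqref{eq:T}, $\|U_T\|\le\frac12$. It follows that $\|U_t\|\le K2^{-\lfloor t/T\rfloor}$ for all $t\ge0$. With $J:=P_--P_+$, set
\[
(\mathcal I_\delta w)(\xi):=\int_0^\infty(U_tJw)(\xi)\,dt.
\]
The bound on $U_t$ justifies $N$ differentiations under the integral sign. It shows that $v:=\mathcal I_\delta w$ belongs to $\mathcal X$ and that $\|\mathcal I_\delta\|\le2KT\|J\|$. Finally, $(U_\tau v)(\xi)=\int_\tau^\infty(U_tJw)(\xi)\,dt$. Differentiating at $\tau=0$ with $\xi$ fixed gives $J(Av-Dv\,s_\delta)=-Jw$, which is the required equation because $J^2=I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
Let $\mathcal B$ be the closed unit ball of $\mathcal X$, and define $G_\delta:\mathcal B\to\mathcal X$ by $G_\delta(v):=g_\delta(\cdot,v(\cdot))$. Let $\epsilon_\delta$ be the supremum on $\R^\nu\times\overline B_1$ of the norms of the derivatives of $g_\delta$ of orders $0,\dots,N+1$. Then $\|G_\delta(0)\|_N\le\epsilon_\delta$, and $\epsilon_\delta\to0$ as $\delta\to0$ because $\chi$ has compact support. For $v_1,v_2\in\mathcal B$,
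\[
G_\delta(v_1)-G_\delta(v_2)=\int_0^1D_xg_\delta\bigl(\cdot,\vartheta v_1+(1-\vartheta)v_2\bigr)\,(v_1-v_2)\,d\vartheta.
\]
Since $\vartheta v_1+(1-\vartheta)v_2\in\mathcal B$, the chain and product rules give
\[
\|G_\delta(v_1)-G_\delta(v_2)\|_N\le C_N\,\epsilon_\delta\,\|v_1-v_2\|_N,
\]
with $C_N$ depending only on $N$. For small $\delta$, the map $\mathcal I_\delta G_\delta$ is therefore $\frac12$-Lipschitz on $\mathcal B$, and $\|\mathcal I_\delta G_\delta(0)\|_N\le\frac12$. So it is a contraction of $\mathcal B$ into itself. Its fixed point is of class $\mathcal C^N$, vanishes at the origin, and satisfies \eqref{eq:scaled} by Lemma~\ref{lem:linear}.
\end{proof}

\section{Contact of solutions and the moment as an equivalence class}\label{sec:contact}

We turn to the second half of the result, which is \cite[Theorem 4.3]{Park}. Its proof is independent of Section~\ref{sec:existence}.

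\begin{definition}[{\cite[Definition 4.1]{Park}}]
Two maps defined near the origin have \emph{contact of order $b$} if their difference is $O(\|\w\|^b)$. They have \emph{contact of order $k^-$} if this holds for all $b\in(0,k)$. The class of a map $g$ under the latter equivalence relation is written $[g]_{k^-}$.
\end{definition}

\begin{lemma}\label{lem:three}
Assume the strip condition, let $0<b<k$, and take $T$ and $c_\pm$ from Lemma~\ref{lem:T}. Let $z:=\pi^1-\pi^2$ be the difference of two local solutions. For all sufficiently small $\w$, the points $\w_\pm:=\varphi_{\pm T}(\w)$ satisfy
\begin{equation}\label{eq:three}
\|\w_\pm\|\le c_\pm\|\w\|,\qquad
\|z(\w)\|\le\tfrac14\sum_\pm c_\pm^{-b}\,\|z(\w_\pm)\|.
\end{equation}
\end{lemma}

\begin{proof}
The first inequality holds because $\|D\varphi_{\pm T}(0)\|<c_\pm$. By \eqref{eq:lin}, \eqref{eq:T}, and the mean value inequality, $P_\pm X_{\mp T}$ is Lipschitz in $x$ with constant $\frac14c_\pm^{-b}$ on a ball about $(0,0)$. By \eqref{eq:graph},
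\begin{equation}\label{eq:projected}
P_\pm z(\w)=P_\pm X_{\mp T}\bigl(\w_\pm,\pi^1(\w_\pm)\bigr)-P_\pm X_{\mp T}\bigl(\w_\pm,\pi^2(\w_\pm)\bigr).
\end{equation}
For small $\w$ both arguments lie in that ball, so $\|P_\pm z(\w)\|\le\frac14c_\pm^{-b}\|z(\w_\pm)\|$. Add these two bounds.
\end{proof}

\begin{theorem}\label{thm:contact}
Under the strip condition, any two local $\mathcal C^1$ solutions of \eqref{eq:inv} have contact of order $k^-$.
\end{theorem}

\begin{proof}
Fix $b\in(0,k)$ and keep the notation of Lemma~\ref{lem:three}. Choose $R>0$ so that $z$ is defined and bounded on $B_R$. Choose $r\in(0,R)$ so that every $\w\in B_r$ satisfies \eqref{eq:three} and $\w_\pm\in B_R$. Take a constant $\Lambda\ge r^{-b}\sup_{B_R}\|z\|$ and put
\[
M:=\sup_{\w\in B_R}\bigl(\|z(\w)\|-\Lambda\|\w\|^b\bigr)\in[0,\infty).
\]
On $B_R\setminus B_r$ the expression in parentheses is nonpositive. On $B_r$, \eqref{eq:three} and $c_\pm\ge1$ give
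\begin{equation}\label{eq:comparison}
\|z(\w)\|\le\tfrac14\sum_\pm c_\pm^{-b}\bigl(M+\Lambda c_\pm^b\|\w\|^b\bigr)\le\tfrac12M+\tfrac12\Lambda\|\w\|^b.
\end{equation}
Hence $M\le M/2$, so $M=0$. That is, $\|z(\w)\|\le\Lambda\|\w\|^b$ on $B_R$.
\end{proof}

\begin{remark}
No derivative of $\pi^1$ or $\pi^2$ was used after \eqref{eq:graph}. The theorem therefore also holds for continuous maps that vanish at the origin and whose graphs are locally invariant in the sense of \eqref{eq:graph}.
\end{remark}

Since $h$ is locally Lipschitz, Theorems~\ref{thm:existence} and~\ref{thm:contact} give the conclusion on which the definition of the moment in \cite{Park} rests.

\begin{corollary}
Under the strip condition a local solution $\pi$ exists, and the class $[h\circ\pi]_{k^-}$ is the same for all local solutions.
\end{corollary}

\section{Consequences of the comparison argument}\label{sec:consequences}

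Two variations on Section~\ref{sec:contact} give more. Allowing an error term recovers the polynomial representatives of \cite[Proposition 5.1]{Park}. Changing the comparison function reaches the order $k$ in the semisimple case.

\subsection{Polynomial representatives}

Let $\mathcal R(q)(\w):=Dq(\w)s(\w)-f(q(\w),l(\w))$ be the residual of $q$ in \eqref{eq:inv}. The following statement is the analogue, under the strip condition, of the approximation theorem for center manifolds \cite{Carr}.

\begin{proposition}\label{prop:approx}
Assume the strip condition and let $0<b<k$. If $q$ is $\mathcal C^1$ near the origin, $q(0)=0$, and $\mathcal R(q)=O(\|\w\|^b)$, then $q$ has contact of order $b$ with every local solution $\pi$.
\end{proposition}

\begin{proof}
The flow $\Phi_t$ of a vector field $V$ satisfies $\frac{d}{dt}\Phi_{-t}(\gamma(t))=D\Phi_{-t}(\gamma)(\dot\gamma-V(\gamma))$ along any $\mathcal C^1$ curve $\gamma$. For the cascade, with $\w_t:=\varphi_t(\w)$, this gives
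\[
\frac{d}{dt}X_{-t}(\w_t,q(\w_t))=D_xX_{-t}(\w_t,q(\w_t))\,\mathcal R(q)(\w_t)=O(\|\w\|^b),
\]
uniformly for $|t|\le T$. So $q$ satisfies \eqref{eq:graph} up to $O(\|\w\|^b)$. Consequently $z:=\pi-q$ satisfies the second inequality in \eqref{eq:three} with an extra term $K\|\w\|^b$ on the right, for some $K$. In the proof of Theorem~\ref{thm:contact}, require also $\Lambda\ge2K$. The bound \eqref{eq:comparison} becomes $\|z(\w)\|\le\frac12M+\Lambda\|\w\|^b$, which still forces $M=0$.
\end{proof}

\begin{corollary}\label{cor:poly}
Assume the strip condition, let $N<k$ be a positive integer, and let $q_N$ be the Taylor polynomial of order $N$ of a local $\mathcal C^N$ solution $\pi_N$. Then $q_N$ has contact of order $b$ with every local solution $\pi$ whenever $0<b\le N+1$ and $b<k$. In particular, if $k<\infty$ and $N=\lceil k\rceil-1$, then $q_N\in[\pi]_{k^-}$.
\end{corollary}

\begin{proof}
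We estimate the residual as in the proof of \cite[Proposition 2.4]{Park}. We have $\pi_N-q_N=o(\|\w\|^N)$, $D(\pi_N-q_N)=o(\|\w\|^{N-1})$, and $s(\w)=O(\|\w\|)$. Hence $\mathcal R(q_N)=\mathcal R(q_N)-\mathcal R(\pi_N)=o(\|\w\|^N)$. Being smooth, $\mathcal R(q_N)$ is then $O(\|\w\|^{N+1})$, and Proposition~\ref{prop:approx} applies.
\end{proof}

\subsection{Contact of order $k$ in the semisimple case}

A nontrivial Jordan block of either $A$ or $S$ can prevent contact of order $k$ \cite[Example 5]{Park}. The next theorem shows that there is no other obstruction.

\begin{theorem}\label{thm:endpoint}
Assume the strip condition and $k<\infty$. For each sign for which $\kappa_\pm=k\alpha_\pm$, assume that the eigenvalues of $A$ with real part $\pm\kappa_\pm$ and the eigenvalues of $S$ with real part $\pm\alpha_\pm$ are semisimple. Then any two local $\mathcal C^1$ solutions of \eqref{eq:inv} have contact of order $k$.
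\end{theorem}

\begin{proof}
We replace Lemma~\ref{lem:T} by a choice of adapted norms. Put $\beta_\pm:=\alpha_\pm$ if $\kappa_\pm=k\alpha_\pm$, and otherwise choose $\beta_\pm\in(\alpha_\pm,\kappa_\pm/k)$. Then $\beta_\pm>0$. By the Jordan form and the hypothesis, $e^{-\beta_\pm t}\|e^{\pm St}\|$ and $e^{k\beta_\pm t}\|P_\pm e^{\mp At}\|$ are bounded for $t\ge0$. With the subadditive function $p(t):=\max\{\beta_+t,-\beta_-t\}$, define norms on $\R^\nu$ and $\R^n$ by
\[
|\w|:=\sup_{t\in\R}e^{-p(t)}\|e^{St}\w\|,\qquad
|x|:=\max_\pm\ \sup_{t\ge0}e^{k\beta_\pm t}\|P_\pm e^{\mp At}x\|.
\]
Then $|x|=\max_\pm|P_\pm x|$. Writing $d_\pm:=e^{\beta_\pm}>1$ and shifting $t$ by one, we also get
\[
|e^{\pm S}\w|\le d_\pm|\w|,\qquad |P_\pm e^{\mp A}x|\le d_\pm^{-k}|x|.
\]

Let $z:=\pi^1-\pi^2$, $\w_\pm:=\varphi_{\pm1}(\w)$, and $\rho:=|\w|$. We have $\w_\pm=e^{\pm S}\w+O(\rho^2)$ and $\pi^i(\w_\pm)=O(\rho)$. So $D_xX_{\mp1}=e^{\mp A}+O(\rho)$ on the segment joining the two points $(\w_\pm,\pi^i(\w_\pm))$, $i=1,2$. Using \eqref{eq:projected} with $T=1$, we obtain $K>0$ such that, for small $\rho$,
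\begin{equation}\label{eq:sharp}
|\w_\pm|\le d_\pm\rho(1+K\rho),\qquad
|z(\w)|\le(1+K\rho)\max_\pm d_\pm^{-k}|z(\w_\pm)|.
\end{equation}

The comparison function is $W(\rho):=\rho^k(1-\sqrt\rho)$, which is strictly increasing on $[0,\frac14]$. Fix $\theta$ with $\max_\pm d_\pm^{-k}<\theta<1$. Because $d_\pm>1$, all small $\rho$ satisfy
\begin{equation}\label{eq:barrier}
\begin{gathered}
(1+K\rho)\,d_\pm^{-k}\le\theta,\\
(1+K\rho)\,d_\pm^{-k}\,W\bigl(d_\pm\rho(1+K\rho)\bigr)=\rho^k\bigl(1-\sqrt{d_\pm\rho}+O(\rho)\bigr)\le W(\rho).
\end{gathered}
\end{equation}
Choose $R\in(0,\frac14]$ so that $z$ is defined and bounded for $|\w|<R$. Choose $r>0$ so that $d_\pm r(1+Kr)<R$ and \eqref{eq:sharp}--\eqref{eq:barrier} hold for $\rho<r$. Put
\[
\Lambda:=\frac1{W(r)}\sup_{|\w|<R}|z(\w)|,\qquad
M:=\sup_{|\w|<R}\bigl(|z(\w)|-\Lambda W(|\w|)\bigr)\in[0,\infty).
\]
The expression in parentheses is nonpositive for $r\le|\w|<R$. For $|\w|<r$, insert $|z(\w_\pm)|\le M+\Lambda W(|\w_\pm|)$ into \eqref{eq:sharp} and apply \eqref{eq:barrier}. This gives $|z(\w)|\le\theta M+\Lambda W(|\w|)$. Hence $M\le\theta M$, so $M=0$ and $|z(\w)|\le\Lambda|\w|^k$ for $|\w|<R$.
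\end{proof}

\begin{remark}
Corollary~\ref{cor:poly} has no such improvement. For $\dot x=2x+u^2$, $\dot\w=\w$, $u=\w$, a case of \cite[Example 2]{Park}, Theorem~\ref{thm:endpoint} applies with $k=2$. Yet the solution $\w^2\log|\w|$ has contact of order $2$ with no polynomial.
\end{remark}

\section{Illustrative example}\label{sec:example}

In the following example the system and the exosystem are both nonlinear saddles, so both directions of time are used in Lemma~\ref{lem:three}.

\begin{example}
Let
\[
\dot\w_1=\w_1,\quad \dot\w_2=-2\w_2(1+\w_2),\quad u=\w_1;\qquad
\dot x_1=3x_1+u,\quad \dot x_2=-5x_2+x_1^2.
\]
Here $(\alpha_+,\kappa_+)=(1,3)$ and $(\alpha_-,\kappa_-)=(2,5)$, so $k=5/2$. The function $\eta:=\w_2/(1+\w_2)$ satisfies $\dot\eta=-2\eta$. Substitution shows that, for all $a,c\in\R$,
\[
\pi_{a,c}(\w):=\Bigl(-\tfrac12\w_1+a\w_1^3,\ \ \tfrac1{28}\w_1^2-\tfrac a9\w_1^4+\tfrac{a^2}{11}\w_1^6+c|\eta|^{5/2}\Bigr)
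\]
is a local solution. It is of class $\mathcal C^2$, the regularity provided by Theorem~\ref{thm:existence}, and its Taylor polynomial $q_2=(-\w_1/2,\ \w_1^2/28)$ represents the contact class. All eigenvalues are simple, so by Theorem~\ref{thm:endpoint} any two local solutions, in this family or not, differ by $O(\|\w\|^{5/2})$. The difference $\pi_{0,1}-\pi_{0,0}=(0,|\eta|^{5/2})$ shows that no larger exponent is possible.
\end{example}

\section{Conclusion}\label{sec:conclusion}

For smooth data satisfying the strip condition, the existence and contact theorems of \cite{Park} both follow from the inequality \eqref{eq:T}. With $b=N$ it bounds the L--P integral in the $\mathcal C^N$ norm. With any $b\in(0,k)$ it makes $\|\w\|^b$ a barrier for the difference of two solutions. A corrected barrier gives contact of order $k$ when $k$ is finite and the eigenvalues that realize it are semisimple.

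Both proofs use the fact that the exosystem evolves independently of $x$, and we make no claim about invariant manifolds of fully coupled systems. The problem of weakening the strip condition, raised in \cite{Park}, is not addressed here.

\end{document}
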